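# Optimized Schwarz methods with graded Robin conditions: polylogarithmic iteration counts for polyhedral composites with analytic heat sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thermal contact resistance (TCR) $R_c$ makes the optimized Schwarz method converge at a mesh-independent rate, but with a constant Robin parameter this rate degenerates like $1-O(\sqrt{R_c})$. We propose a parameter that is fixed during the iteration and grows like the inverse distance to the edges of the interface, down to the length scale set by the resistance. We analyze it for polygonal and polyhedral composites with cross points, piecewise constant coefficients, a source that is analytic on each side of the interface, and zero initial Robin data. The problem is either continuous ($h=0$) or discretized by cell-centered finite volumes on a uniform Cartesian grid of size $h$. For $0<R_c+h\le1$, the error falls below $\varepsilon$ after $O(L\log^{3/2}(L/\varepsilon))$ iterations, where $L=1+\log(1/(R_c+h))$. For laminates one may take $L=1$, so the bound depends on neither $R_c$ nor $h$. For the continuous problem with perfect contact, an artificial resistance gives $O(\log^{5/2}(1/\varepsilon))$ iterations. In a two-layer example with small $R_c$, no fixed Robin coefficient shared by the two sides improves the exponent $3/2$. In the same example, a constant coefficient, or sources of only finite smoothness, force a power of $1/\varepsilon$.

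## 1. Introduction

The components of a composite rarely touch perfectly. The heat flux is continuous across their interface, while the temperature jumps by the flux times a resistance $R_c$. Nonoverlapping domain decomposition suits this problem, because each subproblem then contains a single material.

The simplest such method exchanges Robin data and is due to Lions [16]. Tuning its parameter gives the optimized Schwarz method (OSM) [6], which was studied for discontinuous coefficients in [8, 11]. Zhang, Zhang, Wang and Xu [22] extended the OSM to problems with TCR. For two half-planes they showed that the optimized convergence factor stays away from one as $h\to0$. This benefit fades as the contact improves. Their factor is $1-O(R_c^{1/2})$ for small $R_c$ and $1-O(h^{1/2})$ for $R_c=0$, and in their experiments a small resistance postpones the mesh-independent regime to very fine meshes.

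For perfect contact on general partitions, the known iteration bounds for Lions' method also grow like a power of $1/h$; see [10, 18, 19]. Better rates have been obtained by changing the method:

- for two subdomains, with strongly unequal parameters combined with a coefficient jump [8] or with relaxation [3], or with parameters that change from step to step [9];
- with cross points, by nonlocal transmission and exchange operators [5], or by substructuring preconditioners with a global coarse problem [21].

We ask how fast the unmodified iteration can be if its one coefficient may vary along the interface. Throughout, the interfaces are piecewise flat, the material coefficients are piecewise constant, the source is analytic on each side of the interface, and the initial Robin data are zero. The solution may be singular at corners, edges and cross points. We prove four results.

1. With a graded coefficient, $O(L\log^{3/2}(L/\varepsilon))$ iterations give accuracy $\varepsilon$, where $L=1+\log(1/(R_c+h))$ and $0<R_c+h\le 1$ (Theorem 3.7). This holds in two and three dimensions, with cross points and floating subdomains. It covers the continuous problem and finite volumes on uniform grids, where $R_c=0$ is allowed.
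2. For laminates the count is $O(\log^{3/2}(1/\varepsilon))$, uniformly in $R_c$ and $h$.
3. A tiny artificial TCR solves the continuous perfect contact problem in $O(\log^{5/2}(1/\varepsilon))$ iterations (Theorem 3.10).
4. On the two-layer test domain of [22] with small $R_c$, the order in item 2 is optimal among all fixed coefficients shared by the two sides. Without grading, or with sources of finite smoothness, the count is at least a power of $1/\varepsilon$ (Theorems 4.1 and 4.3).

To our knowledge, no bound that decays faster than every power of the iteration number was known for Lions' iteration in the presence of singular cross points. Unlike the convergence factors quoted above, our bounds concern analytic sources and not arbitrary initial errors.

The closest earlier ideas are those of Chniti, Nataf and Nier [4], who scale the transmission coefficients with the distance to a corner, and of Gander and Kwok [10], who enlarge the parameter at cross points. Gander [7] observed that a smooth solution and a zero initial guess can hide the mesh dependence. Our proof uses Lions' energy identity, the nested domains of Morrey and Nirenberg [17], and the cutoff functions in [14, §1.4]. The regularity we propagate is of the weighted analytic type of Babuška and Guo [2]. The principle that weak dissipation and a propagated strong norm give stretched exponential decay is familiar from kinetic theory [20]. An artificial resistance is an interface penalty in the sense of [1], and the limit $R_c\to0$ is studied for perfectly conducting inclusions in [12].

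Section 2 presents the problem, the algorithm and its energy identity. Section 3 introduces the graded condition and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Model problem and algorithm

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope, partitioned into connected Lipschitz polytopes $\Omega_1,\dots,\Omega_N$ with $N\ge2$. Up to a null set, we split the interface $\Gamma$ into finitely many *faces*. A face $F\subset\Omega$ is a relatively open convex $(d-1)$-dimensional polytope that borders exactly two subdomains and does not meet the closure of another face.

Let $\Gamma_i$ be the union of the faces of $\Omega_i$, and let $\Sigma$ be the union of the relative boundaries $\partial F$. Put $r_\Sigma(x)=\operatorname{dist}(x,\Sigma)$. We call the composite a *laminate* if $\Omega_i=\omega\times(z_{i-1},z_i)$ with $\omega$ convex, and the faces are $\omega\times\{z_i\}$.

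For constants $\kappa_i>0$ and $c_i\ge0$, and with the fluxes $\Phi_i=\kappa_i\partial_{n_i}T_i$, the problem is
$$
\begin{aligned}
&-\kappa_i\Delta T_i+c_iT_i=f\ \text{ in }\Omega_i,\qquad T_i=0\ \text{ on }\partial\Omega_i\cap\partial\Omega,\\
&\Phi_i+\Phi_j=0,\qquad T_i-T_j=R_c\Phi_j\ \text{ on each face between }\Omega_i\text{ and }\Omega_j.
\end{aligned}\tag{2.1}
$$

**Assumption (A).** We have $\|f\|_{L^2(\Omega)}\le1$. For some $\gamma\in(0,1]$, at the points of each $\Omega_i$ within distance $\gamma$ of $\Gamma$, the source is smooth, and for every $m\ge0$ its derivatives of order $m$ along unit vectors are bounded by $m!\,\gamma^{-m}$.

After normalization, this holds whenever each $f|_{\Omega_i}$ is analytic on $\overline{\Omega_i}$. The source may jump across $\Gamma$, and no compatibility is required on $\Sigma$.

We treat two settings together.

*Continuous setting, $h=0$.* The space $V_i$ consists of the functions in $H^1(\Omega_i)$ that vanish on $\partial\Omega_i\cap\partial\Omega$, and $a_i(u,v)=\int_{\Omega_i}(\kappa_i\nabla u\cdot\nabla v+c_iuv)$.

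*Finite volumes, $h>0$.* Each subdomain is a union of cells of a uniform Cartesian grid of size $h$, and each face is a union of cell sides. The space $V_i$ consists of the cellwise constant functions, and
$$
a_i(u,v)=\kappa_ih^{d-2}\sum_{K|K'}(u_K-u_{K'})(v_K-v_{K'})+2\kappa_ih^{d-2}\sum_{K|\partial\Omega}u_Kv_K+c_i\int_{\Omega_i}uv .
$$
The sums run over the cell sides inside $\Omega_i$ and over its cell sides on $\partial\Omega$. The source is replaced by its cell averages. A continuous function that multiplies a grid function is sampled at the cell centers or, on $\Gamma$, at the midpoints of the sides.

In both settings, $T_i\in V_i$ satisfies
$$
a_i(T_i,v)=\int_{\Omega_i}fv+\int_{\Gamma_i}\Phi_iv\quad(v\in V_i),\qquad \Phi_i=-\Phi_j=\frac{T_j-T_i}{R_F}\ \text{ on }F,\tag{2.2}
$$
where $R_F=R_c+\frac h2(\kappa_i^{-1}+\kappa_j^{-1})$. The two half cells next to a face thus act as an additional contact resistance. We set
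$$
R=R_c+h\quad\text{and assume}\quad 0<R\le1 .
$$
The constants $C,c>0$ depend only on the partition, its faces, the coefficients $\kappa_i,c_i$, and $\gamma$. We write $\asymp$ for two-sided bounds with such constants; for example, $R_F\asymp R$.

Put $\|v\|_1^2=a_i(v,v)+\|v\|_{\Omega_i}^2$, summed over $i$ for a family $(v_i)$. A norm indexed by a set is an $L^2$ norm. Let $m_i(v)=0$ if $\partial\Omega_i\cap\partial\Omega$ has positive measure, and let $m_i(v)$ be the mean of $v$ otherwise. The trace and Poincaré inequalities read
$$
\|v\|_{\Gamma_i}\le C\|v\|_1,\qquad \|v\|_1^2\le C\big(a_i(v,v)+\|v\|^2_{\Gamma_i}\big),\qquad \|v-m_i(v)\|_1^2\le Ca_i(v,v).\tag{2.3}
$$

For $h>0$ they follow from the continuous case by nodal averaging. Let $\tilde v$ be the continuous piecewise multilinear function whose value at a node is the mean of $v$ over the adjacent cells of $\Omega_i$, or zero if the node lies on a Dirichlet side of $\Omega_i$. As $\Omega_i$ is Lipschitz, its cells around a node are connected through their sides. Hence
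$$
\|\nabla\tilde v\|_{\Omega_i}^2+h^{-2}\|v-\tilde v\|_{\Omega_i}^2+h^{-1}\|v-\tilde v\|_{\Gamma_i}^2\le Ca_i(v,v).\tag{2.4}
$$

Every subdomain is joined through faces to one with a Dirichlet boundary. Applying (2.3) along such chains gives
$$
\|v\|_1^2\le C\Big(\sum_ia_i(v_i,v_i)+\sum_F\|v_i-v_j\|_F^2\Big).\tag{2.5}
$$
So (2.2) has a unique solution, and testing with $T$ yields
$$
\|T\|_1^2+R\sum_i\|\Phi_i\|^2_{\Gamma_i}\le C.\tag{2.6}
$$

### 2.2. Optimized Schwarz method

We use the algorithm of [22], with a function $p$ on $\Gamma$ in place of the constant parameter. Starting from $g_i^0=0$, find $T_i^n\in V_i$ and $\Phi_i^n$ for $n=0,1,\dots$ such that
$$
\begin{aligned}
a_i(T_i^n,v)&=\int_{\Omega_i}fv+\int_{\Gamma_i}\Phi^n_iv\quad(v\in V_i),\qquad \Phi_i^n+pT_i^n=g_i^n\ \text{ on }\Gamma_i,\\
g_i^{n+1}&=(pR_F-1)\Phi_j^n+pT_j^n\ \text{ on each face }F\text{ between }\Omega_i\text{ and }\Omega_j .
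\end{aligned}\tag{2.7}
$$
Each iteration consists of independent Robin solves and a pointwise update. We parametrize $p$ by
$$
\frac1p=\frac1q+\frac{R_F}2,\tag{2.8}
$$
where $q$ is bounded and has a positive infimum. With $e_i^n=T_i^n-T_i$ and $\phi_i^n=\Phi_i^n-\Phi_i$, we measure the error by
$$
\mathrm{err}_n^2=\sum_i\big(\|e_i^n\|_1^2+R\|\phi_i^n\|_{\Gamma_i}^2\big).
$$

### 2.3. Energy estimates

Assign half of the resistance to each side by setting
$$
w_i^n=e_i^n+\tfrac12R_F\phi_i^n,\qquad W=T_i+\tfrac12R_F\Phi_i=\tfrac12(T_i+T_j).
$$
Multiplying the Robin conditions by $q/p$ gives the error equations
$$
a_i(e_i^n,v)=\int_{\Gamma_i}\phi_i^nv,\qquad \phi_i^{n+1}+qw_i^{n+1}=-\phi_j^n+qw_j^n,\qquad \phi_i^0+qw_i^0=-(\Phi_i+qW).\tag{2.9}
$$
Define the energy and the dissipation by
$$
E^n=\sum_i\int_{\Gamma_i}\frac{(\phi_i^n+qw_i^n)^2}{q},\qquad
D^n=\sum_i\int_{\Gamma_i}\phi_i^nw_i^n=\sum_i\Big(a_i(e_i^n,e_i^n)+\frac12\int_{\Gamma_i}R_F(\phi_i^n)^2\Big).
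$$

**Lemma 2.1 (Energy identity).** *We have $E^{n+1}=E^n-4D^n$ and $\mathrm{err}_n^2\le C(1+1/\inf q)E^n$.*

*Proof.* By (2.9), $E^{n+1}=\sum_i\int(qw_i^n-\phi_i^n)^2/q$. This gives the identity, and hence $D^n\le E^n/4$. Expanding the square in $E^n$ shows that $\sum_i\int q(w_i^n)^2\le E^n$. Therefore $\sum_i\|e_i^n\|_{\Gamma_i}^2\le2E^n/\inf q+CD^n$, and (2.3) completes the proof. ∎

## 3. Graded Robin transmission condition

For $x\in F$, let $r_1(x),\dots,r_J(x)$ be the distances to the two endpoints of $F$ if $d=2$, or to the lines containing its sides if $d=3$. These functions are affine on $F$, and $r=\min_\nu r_\nu$ is the distance to $\partial F$. The *graded Robin condition* is (2.7)–(2.8) with
$$
q(x)=\theta\sum_{\nu=1}^J\frac1{r_\nu(x)+R},\qquad\theta>0 .\tag{3.1}
$$
Thus $q\asymp\theta/(r+R)$. In this section we assume (A) and (3.1), and we put
$$
L=\begin{cases}1&\text{for a laminate},\\ 1+\log(1/R)&\text{otherwise},\end{cases}\qquad P=L(\theta+\theta^{-1}).
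$$

Our aim is to bound the energy by the dissipation. A Hardy inequality handles the temperature. Near $\partial F$, the resistance controls the flux directly. Away from $\partial F$, we show that the iterates retain enough tangential regularity for frequencies above $Ck/r$ to be exponentially small in $k$.

### 3.1. A Hardy inequality

**Lemma 3.1.** *For $v\in V_i$,*
$$
\int_{\Gamma_i}\frac{v^2}{r+R}+\int_{\Omega_i}\frac{v^2}{(r_\Sigma+R)^2}\le CL^2\|v\|_1^2 .
$$

*Proof.* Since $h\le R$, sampling changes the weights by bounded factors, and (2.4) reduces the claim to $h=0$.

For a laminate, let $r\le r_\Sigma$ denote the distance to the lateral boundary. Hardy's inequality on the convex set $\omega$ gives $\int_{\Omega_i}v^2/r^2\le4\int_{\Omega_i}|\nabla v|^2$. Integration in the $z$ direction gives $\int_Fv^2/r\le C\int_{\Omega_i}(v^2+|v||\partial_zv|)/r$. The claim follows.

In general, extend $v$ boundedly to a function in $H^1(\mathbb R^d)$ supported in a fixed ball. By density, assume that it is smooth. Take polar coordinates $(s,\alpha)$ around an endpoint of $F$, or in the planes orthogonal to a side of $F$. Then $v=0$ for $s\ge s_0$, with $s_0$ fixed. In each plane, the circular mean $\bar v$ satisfies
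$$
\bar v(s)^2\le\frac{\log(s_0/s)}{2\pi}\|\nabla v\|^2_{\mathbb R^2},\qquad |v(s,\alpha)-\bar v(s)|^2\le2\pi\int_0^{2\pi}|\partial_\alpha v|^2\,d\alpha .
$$
Hence $\int_0^{s_0}v(s,\alpha)^2(s+R)^{-1}ds\le CL^2\|\nabla v\|_{\mathbb R^2}^2$ for every $\alpha$. Choosing the angle of $F$ bounds the face term with weight $1/(r_\nu+R)$. Integrating in $\alpha$ and using $s/(s+R)^2\le1/(s+R)$ bounds the corresponding volume term. It remains to integrate along the side if $d=3$, and to sum over all endpoints or sides. ∎

### 3.2. Tangential regularity

Fix an integer $k\ge1$. No constant below depends on $k$.

**Cubes.** For $x\in F$ let $Q_s=x+(-s\delta,s\delta)^d$ with $\delta=\sigma r(x)$. Here we use orthonormal coordinates whose last axis is normal to $F$, namely the grid axes if $h>0$. The distance from $x$ to a fixed closed polytope disjoint from $F$ is at least $c\,r(x)$. We can therefore fix $\sigma\in(0,1/2]$ so small that:

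- $Q_9$ lies in $\Omega$, is within distance $\gamma$ of $F$, and meets no other face;
- the diameter of $Q_9$ is at most $r(x)/2$.

Call $x\in F$ *far* if $\sigma r(x)\ge16kR$, and *near* otherwise. By the Whitney covering argument, the far points are covered by cubes $Q_1$ with far centers such that the cubes $Q_9$ have bounded overlap. On each of these cubes, $r_\Sigma+R\le C\delta$.

**Scaling.** In this subsection we work on one such cube and rescale lengths by $1/\delta$. This multiplies $q$ and the fluxes by $\delta$, multiplies $f$ and $c_i$ by $\delta^2$, and divides $h$ and $R_F$ by $\delta$. Equations (2.2) and (2.9) keep their form. Original energies are $\delta^{d-2}$ times the scaled ones. After scaling, $h\le1/(16k)$ and
$$
q\asymp\theta,\qquad|\nabla^lq|\le C\theta\,l!\ \text{ on }F\cap Q_9,\qquad|\nabla^lf|\le\delta^2\,l!\ \text{ in }Q_9\setminus F,\tag{3.2}
$$
where $|\nabla^l\cdot|$ is the largest derivative of order $l$ along unit vectors.

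We write $a_Q(u)$ for the part of $a_i(u,u)$ over $Q$. If $h>0$, local quantities include the cells, and the pairs of cells, with centers in $Q$. Local forms, norms and integrals are summed over the two sides of $F$.

**Differences.** For $t<d$, let $\partial_t$ be the tangential derivative if $h=0$ and the forward difference quotient if $h>0$. Let $\tau$ be the shift by $h$ in the same direction. Then
$$
\partial_t^m(uv)=\sum_{l=0}^m\binom ml(\tau^{m-l}\partial_t^lu)\,\partial_t^{m-l}v .\tag{3.3}
$$
For $h=0$, standard elliptic regularity shows that $T$, and by induction every $T^n$, is smooth on each side up to the open faces. In both settings, the forms $a_i$ are invariant under tangential shifts in $Q_9$. So the equations may be differentiated tangentially $k+1$ times against test functions supported in $Q_8$.

**Cutoffs.** To pass from $Q_{s+1/(2k)}$ to $Q_s$, where $s\ge1$, we use a cutoff $0\le\eta\le1$ that equals one on $Q_s$ and vanishes outside $Q_{s+1/(4k)}$. We choose it with $|\nabla\eta|\le Ck$ and independent of the normal variable within distance one of $F$. With $\tilde Q=Q_{s+3/(8k)}$,
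$$
\|\partial_tu\|^2_{\tilde Q}\le C\,a_{Q_{s+1/(2k)}}(u).\tag{3.4}
$$
Let $a^\eta(z)\ge a_{Q_s}(z)$ be the energy with weight $\eta^2$, where a pair of cells has weight $\frac12(\eta_K^2+\eta_{K'}^2)$. The product rule and the Cauchy–Schwarz inequality give
$$
a(z,\eta^2z)\ge\tfrac12a^\eta(z)-Ck^2\|z\|_{\tilde Q}^2,\qquad
|a(z,\eta^2y)|\le C\,a^\eta(z)^{1/2}\big(a_{\tilde Q}(y)+k^2\|y\|^2_{\tilde Q}\big)^{1/2}.\tag{3.5}
$$
For $h>0$ the product rule is
$$
\eta_K^2y_K-\eta_{K'}^2y_{K'}=\tfrac12(\eta_K^2+\eta_{K'}^2)(y_K-y_{K'})+\tfrac12(\eta_K-\eta_{K'})(\eta_K+\eta_{K'})(y_K+y_{K'}).
$$

Finally, let $\|\mu\|_{\pm1/2}^2=\int\langle\xi\rangle^{\pm1}|\hat\mu(\xi)|^2d\xi$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Here $\hat\mu$ is the unitary Fourier transform on the hyperplane of $F$. For $h>0$ it is the lattice transform, with $\xi\in[-\pi/h,\pi/h]^{d-1}$.

**Lemma 3.2 (Flux estimates).** *Let $1\le s\le6$. Suppose that, on one side of $F$, $a(u,v)=\int Gv+\int_F\psi v$ for all $v$ supported in $Q_{s+1}$. If $\chi$ is a Lipschitz function on the hyperplane supported in $Q_s$, then*
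$$
\|\chi\psi\|_{-1/2}\le C\|\chi\|_{W^{1,\infty}}\big(a_{Q_{s+1}}(u)^{1/2}+\|G\|_{Q_{s+1}}\big).\tag{3.6}
$$
*Moreover, for all $\Lambda\ge1$ and all integers $m\ge1$,*
$$
\|\mu\|^2_{L^2}\le C\Lambda\Big(\|\mu\|_{-1/2}^2+\Lambda^{-2m}\sum_{t<d}\|\partial_t^m\mu\|_{-1/2}^2\Big).\tag{3.7}
$$

*Proof.* Extend $\mu$ by $\hat V(\xi,z)=e^{-\langle\xi\rangle z}\hat\mu(\xi)$, where $z$ is the distance to the hyperplane. For $h>0$, take $z=0,h,2h,\dots$ on the successive cell layers. The function $V$ has trace $\mu$. By Plancherel's identity and $h\langle\xi\rangle\le C$, its continuous or discrete $H^1$ norm is at most $C\|\mu\|_{1/2}$. Testing with $\chi V$ times a fixed normal cutoff proves (3.6) by duality.

Let $\omega(\xi)$ be the largest modulus of the symbols of the $\partial_t$. Then $\langle\xi\rangle\le C(1+\omega)\le2C\Lambda(1+(\omega/\Lambda)^{2m})$, which gives (3.7). ∎

**Lemma 3.3 (Regularity of the solution).** *Let $M_Q^2=a_{Q_8}(T)+\delta^4$. For $0\le m\le k$,*
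$$
\|\partial_t^m\Phi\|_{F\cap Q_5}\le(Ck)^{m+1}M_Q,\qquad\|\partial_t^mT\|_{F\cap Q_5}\le(Ck)^{m+1}\big(M_Q+\|T\|_{Q_8}\big).
$$
*The same bounds hold around every point of $F$ for the continuous solution with perfect contact.*

*Proof.* Let $A_m$ be the maximum of $a_{Q_{8-m/(2k)}}(\partial^\alpha T)^{1/2}$ over tangential multi-indices with $|\alpha|=m\le k+1$. For $m\ge1$, test the equations for $z=\partial^\alpha T$ with $\eta^2z$ and add the two sides. The interface term is
$$
\int_F\eta^2\,\partial^\alpha\Phi_i\,\partial^\alpha(T_i-T_j)=-R_F\int_F\eta^2(\partial^\alpha\Phi_i)^2\le0,
$$
and it vanishes for perfect contact. By (3.2), (3.4) and (3.5), $A_m\le CkA_{m-1}+C(2k)^m\delta^2$. Induction gives $A_m\le(Ck)^mM_Q$.

All these cubes contain $Q_7$, so the trace inequality gives the bound for $T$. For the flux, take a fixed smooth $\chi$ that equals one on $Q_5$ and is supported in $Q_{11/2}$. Apply (3.7), with exponent one and $\Lambda=1$, to $\chi\partial_t^m\Phi$. By (3.3) and (3.6), the result is bounded by $C(A_m+A_{m+1}+(2k)^{m+1}\delta^2)^2$. ∎

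The central step is that the iteration does not lose this regularity. Estimating one Robin solve at a time would give constants that grow exponentially in $n$. We instead differentiate the energy identity and sum over all iterations.

**Lemma 3.4 (Regularity of the iterates).** *For $n_0\ge0$ put*
$$
B_Q=(\theta+\theta^{-1})\big(M_Q^2+\|T\|_{Q_8}^2\big)+\sum_{n=0}^{n_0}\big(a_{Q_5}(e^n)+\|e^n\|_{Q_5}^2+R_F\|\phi^n\|^2_{F\cap Q_5}\big).
$$
*There is a constant $C_*$, independent of $n_0$, such that*
$$
\sum_{n=0}^{n_0}a_{Q_4}(\partial_t^me^n)\le(C_*k)^{2m+2}B_Q,\qquad0\le m\le k .
$$

*Proof.* Write $\partial=\partial_t$ and $Q^m=Q_{5-m/(2k)}$. Define
$$
(y_m^n)^2=a_{Q^m}(\partial^me^n)+k^2\|\partial^me^n\|_{Q^m}^2+R_F\|\partial^m\phi^n\|_{F\cap Q^m}^2,\qquad Y_m^2=\sum_{n=0}^{n_0}(y_m^n)^2 .
$$
Then $Y_0\le kB_Q^{1/2}$. Fix $1\le m\le k$, let $\eta$ be the cutoff between $Q^m$ and $Q^{m-1}$, and put
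$$
\mathcal E^n=\int_F\frac{\eta^2}{\tau^mq}\big(\partial^m(\phi^n+qw^n)\big)^2,\qquad
\mathcal D^n=a^\eta(\partial^me^n)+R_F\int_F\eta^2(\partial^m\phi^n)^2 .
$$
By the initial condition in (2.9), together with (3.2), (3.3) and Lemma 3.3,
$$
\mathcal E^0\le(Ck)^{2m+2}B_Q .\tag{3.8}
$$

The weight in $\mathcal E^n$ is the same on both sides of $F$. So the transmission condition in (2.9) and the rule (3.3) give
$$
\frac{\mathcal E^n-\mathcal E^{n+1}}4=\int_F\frac{\eta^2}{\tau^mq}\,\partial^m\phi^n\,\partial^m(qw^n)=\sum_{l=0}^m\binom ml\int_F\eta^2b_l\,\partial^m\phi^n\,\partial^{m-l}w^n,
$$
where $b_l=\tau^{m-l}\partial^lq/\tau^mq$. We have $b_0=1$. By (3.2), $\|b_l\|_{W^{1,\infty}}\le C(l+1)!$, and hence
$$
\binom ml\|b_l\|_{W^{1,\infty}}\le C(2k)^l .
$$

Extend $b_l$ constantly in the normal direction. By the differentiated subdomain equation, the $l$th integral equals
$$
a\big(\partial^me^n,\eta^2b_l\,\partial^{m-l}e^n\big)+\frac{R_F}2\int_F\eta^2b_l\,\partial^m\phi^n\,\partial^{m-l}\phi^n .
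$$
For $l=0$, (3.4) and (3.5) bound this from below by $\frac12\mathcal D^n-Ck^2(y^n_{m-1})^2$. For $l\ge1$, (3.5) bounds its modulus by $C\|b_l\|_{W^{1,\infty}}(\mathcal D^n)^{1/2}y_{m-l}^n$. Young's inequality then yields
$$
\mathcal D^n\le\mathcal E^n-\mathcal E^{n+1}+C\Big(\sum_{l=1}^m(2k)^ly^n_{m-l}\Big)^2 .
$$

By (3.4) we also have $(y_m^n)^2\le\mathcal D^n+Ck^2(y_{m-1}^n)^2$. Sum over $n$, so that the energies telescope, and use (3.8) and Minkowski's inequality:
$$
Y_m\le(Ck)^{m+1}B_Q^{1/2}+C\sum_{l=1}^m(2k)^lY_{m-l}.
$$
Choose $C_*>2$ so that $C/C_*+C\sum_{l\ge1}(2/C_*)^l\le1$. Induction gives $Y_m\le(C_*k)^{m+1}B_Q^{1/2}$. Since $Q_4\subset Q^m$, the lemma follows. ∎

### 3.3. Convergence

We return to the original variables and add up the local estimates.

**Lemma 3.5 (Control of the flux).** *We have $E^0\le CL^2(\theta+\theta^{-1})$. For each $k\ge1$ there are numbers $\beta^n\ge0$ such that, for all $n$ and $n_0$,*
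$$
\sum_i\int_{\Gamma_i}\frac{(\phi_i^n)^2}q\le\frac{Ck}\theta D^n+\beta^n,\qquad\sum_{n=0}^{n_0}\beta^n\le C(n_0+1)P^4e^{-k}.
$$

*Proof.* At near points, $1/q\le CkR_F/\theta$. Their contribution is therefore at most $CkD^n/\theta$.

On a scaled cube with a far center, take a fixed smooth tangential cutoff that equals one on $Q_{5/4}$ and is supported in $Q_{7/4}$. Average it $k$ times in each tangential variable over centered intervals of length $1/(2k)$. The result $\chi$ equals one on $Q_1$, is supported in $Q_2$, and satisfies $\|\partial_t^l\chi\|_{W^{1,\infty}}\le C(4k)^l$ for $l\le k$. By (3.3), (3.6) with $s=3$, and Lemma 3.4,
$$
\Big(\sum_{n=0}^{n_0}\|\partial_t^k(\chi\phi^n)\|^2_{-1/2}\Big)^{1/2}\le C\sum_{l=0}^k\binom kl(4k)^l(C_*k)^{k-l+1}B_Q^{1/2}\le Ck\big((4+C_*)k\big)^kB_Q^{1/2}.
$$
Apply (3.7) with $m=k$ and $\Lambda=e(4+C_*)k$, and bound its first term by (3.6). As $q\asymp\theta$, we obtain
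$$
\int_{F\cap Q_1}\frac{(\phi^n)^2}q\le\frac{Ck}\theta\,a_{Q_4}(e^n)+\beta_Q^n,\qquad\sum_{n=0}^{n_0}\beta_Q^n\le\frac{Ck^3}\theta e^{-2k}B_Q .\tag{3.9}
$$
Multiply by $\delta^{d-2}$ and sum over the cubes. Bounded overlap gives the flux inequality of the lemma with $\beta^n=\sum_Q\delta^{d-2}\beta_Q^n$.

A scaled term $\delta^{d-2}\|u\|_Q^2$ equals $\delta^{-2}\|u\|_Q^2$ in the original variables, and $\delta^{-1}\le C/(r_\Sigma+R)$ on the cube. So Lemma 3.1 and (2.6) give
$$
\sum_Q\delta^{d-2}M_Q^2\le C,\qquad\sum_Q\delta^{d-2}B_Q\le CL^2\Big(\theta+\theta^{-1}+\sum_{n=0}^{n_0}\mathrm{err}_n^2\Big).\tag{3.10}
$$

To estimate $E^0$, use the splitting into near and far points for $k=1$. By (2.6), Lemma 3.3 and (3.10), $\sum_i\int\Phi_i^2/q\le C/\theta$. Lemma 3.1 gives $\int_\Gamma qW^2\le C\theta L^2$. This proves the bound on $E^0$.

Lemma 2.1 now shows that $\mathrm{err}_n^2\le CL^2(\theta+\theta^{-1})^2$ for every $n$. Insert this in (3.10), and use (3.9) with $k^3e^{-2k}\le Ce^{-k}$. ∎

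**Theorem 3.6 (Convergence of graded Robin).** *Assume (A) and $0<R\le1$, in either setting of Section 2.1. For every $\theta>0$ and all integers $k\ge1$ and $n\ge n_0\ge0$, the iteration (2.7)–(2.8) with (3.1) satisfies*
$$
\mathrm{err}_n^2\le CP^5\left[\exp\Big(-\frac{c\,n_0}{\theta L^2+k/\theta}\Big)+(n_0+1)e^{-k}\right].
$$

*Proof.* Put $A=\theta L^2+k/\theta\ge2$ and
$$
X^n=\sum_i\int_{\Gamma_i}\frac{(\phi_i^n)^2}q+\theta L^2D^n .
$$
By Lemma 3.5, $X^n\le CAD^n+\beta^n$.

Let $m_i^n=m_i(e_i^n)$. Lemma 3.1, (2.3) and $qR_F\le C\theta$ give
$$
\int_{\Gamma_i}q\,(w_i^n-m_i^n)^2\le C\theta L^2D^n .\tag{3.11}
$$
On a common face, (2.9) reads $q(w_i^n-w_j^{n-1})=-\phi_i^n-\phi_j^{n-1}$. Together with (3.11), this implies
$$
(m_i^n-m_j^{n-1})^2\int_Fq\le C(X^n+X^{n-1}).
$$
The integrals $\int_Fq\asymp\theta(1+\log(1/R))$ are comparable for all faces. Every subdomain is joined by fewer than $N$ faces to one whose $m_j$ is identically zero. Following this chain, one iteration back for each face, we find
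$$
(m_i^n)^2\int_\Gamma q\le C\sum_{l=n-N}^nX^l\qquad(n\ge N).
$$

Since $E^n\le2\sum_i\int\big((\phi_i^n)^2/q+q(w_i^n)^2\big)$, this bound, (3.11) and Lemma 2.1 give
$$
E^{n+1}\le E^n\le C\sum_{l=n-N}^nX^l\le C_1A\,(E^{n-N}-E^{n+1})+C\sum_{l=n-N}^n\beta^l .
$$
Hence
$$
E^{n+1}\le\Big(1-\frac1{1+C_1A}\Big)E^{n-N}+C\sum_{l=n-N}^n\beta^l .
$$
Apply this on consecutive blocks of $N+1$ iterations. As the energy is nonincreasing,
$$
E^n\le E^{n_0}\le Ce^{-cn_0/A}E^0+C\sum_{l=0}^{n_0}\beta^l\qquad(n\ge n_0).
$$
Lemmas 2.1 and 3.5 complete the proof. ∎

It remains to choose $\theta$. The first choice below does not depend on the tolerance. The second balances the two terms of $A$.

**Theorem 3.7 (Iteration counts).** *Under the assumptions of Theorem 3.6, the following hold.*

*(i) For $\theta=1/L$ and all $n\ge1$,*
$$
\mathrm{err}_n\le CL^6\exp\big(-c\sqrt{n/L}\big).
$$

*(ii) Let $0<\varepsilon\le1/2$, $\ell=1+\log(L/\varepsilon)$ and $\theta=\sqrt\ell/L$. Then*
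$$
\mathrm{err}_n\le\varepsilon\qquad\text{for all }n\ge CL\,\ell^{3/2}.
$$

*Proof.* (i) Take $n_0=n$ and $k=\lceil\sqrt{n/L}\,\rceil$. Then $P\le2L^2$ and $A\le2kL$, so $n/A\ge(\sqrt{n/L}-1)/2$. Moreover, $(n+1)e^{-k}\le2Lk^2e^{-k}\le CLe^{-k/2}$.

(ii) For a constant $b\ge1$, take $k=\lceil b\ell\rceil$ and $n_0=\lceil b^2L\ell^{3/2}\rceil$. Then $A\le3bL\sqrt\ell$, $P\le e^{2\ell}$ and $n_0+1\le3b^2e^{2\ell}$. For $n\ge n_0$,
$$
\mathrm{err}_n^2\le Ce^{10\ell}\big(e^{-cb\ell/3}+3b^2e^{(2-b)\ell}\big).
$$
If $b$ is large enough, the right-hand side is at most $e^{-2\ell}\le\varepsilon^2$ for all $\ell\ge1$. ∎

**Remark 3.8 (Perfect contact on a grid).** Let $R_c=0$ and $h>0$. The limit of the iteration is then the usual finite volume solution. An algebraic error $\varepsilon=h^2$ is reached in $O(\log^{5/2}(1/h))$ iterations, also with cross points. For a laminate and a fixed tolerance, the count is bounded independently of $h$.

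**Remark 3.9 (Arbitrary data).** Without (A), and for any square integrable initial Robin data, we still have $\sum_i\int(\phi_i^n)^2/q\le CD^n/(\theta R)$. The proof of Theorem 3.6 then applies with $\beta^n=0$ and $A=\theta L^2+1/(\theta R)$. The graded method therefore always converges geometrically, though this general rate degenerates with $R$.

### 3.4. Artificial contact resistance

If $R_c=h=0$, no resistance is available to control the flux near $\Sigma$. We may add one, because the resulting error is a power of $R$ while the cost is logarithmic in $R$.

**Theorem 3.10 (Uniformity down to perfect contact).** *Assume (A), $h=0$, $0\le R_c\le1$ and $0<\varepsilon\le1/2$, and let $T$ solve (2.1). There are constants $\lambda>0$ and $C_2\ge1$ with the following property. Run the graded method with $R_c$ replaced by*
$$
R=\max\{R_c,(\varepsilon/C_2)^{1/\lambda}\},
$$
*and with $\theta$ from Theorem 3.7(ii) for the tolerance $\varepsilon/2$. Then $\|T^n-T\|_1\le\varepsilon$ for all $n\ge C\log^{5/2}(1/\varepsilon)$. For a laminate, the exponent $5/2$ can be replaced by $3/2$.*

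*Proof.* Let $T^{(R)}$ be the solution with resistance $R$, and let $U\in H_0^1(\Omega)$ be the solution with perfect contact. It suffices to prove
$$
\|T^{(R)}-U\|_1\le CR^\lambda\qquad(0<R\le1).\tag{3.12}
$$
Indeed, for large $C_2$ this gives $\|T^{(R)}-T\|_1\le\varepsilon/2$, and Theorem 3.7 applies with $L\le C\log(1/\varepsilon)$.

We use Meyers' estimate in the form proved by Gröger [13]. On a bounded Lipschitz domain, a uniformly elliptic divergence-form operator with bounded measurable coefficients is an isomorphism from $W_0^{1,s}$ onto $W^{-1,s}$ for all $s>2$ sufficiently close to $2$. Thus $\|U\|_{W^{1,s}}\le C$ for some $s>2$. The source is bounded near $\Gamma$, and $1/r_\Sigma$ is integrable. Hölder's inequality therefore gives
$$
I:=\int_\Omega\frac R{r_\Sigma+R}\big(|\nabla U|^2+U^2+f^2+1\big)\le CR^{1-2/s}.
$$

Let $u=T^{(R)}-U$ and $\mathcal L(v)=\sum_i\big(a_i(U,v_i)-\int_{\Omega_i}fv_i\big)$. Since $U$ has no jumps,
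$$
Z^2:=\sum_ia_i(u_i,u_i)+R^{-1}\sum_F\|u_i-u_j\|_F^2=-\mathcal L(u),
$$
and $\|u\|_1\le CZ$ by (2.5). Choose $0\le\zeta\le1$ equal to one for $r_\Sigma\le R$ and to zero for $r_\Sigma\ge2R$, with $|\nabla\zeta|\le1/R$. Lemma 3.1 gives $\|\zeta u\|_1\le CLZ$, so $|\mathcal L(\zeta u)|\le CLI^{1/2}Z$.

The function $(1-\zeta)u$ vanishes near $\Sigma$, and on each face it vanishes where $r\le R$. If $\Psi$ denotes the flux of $U$, Green's formula gives
$$
|\mathcal L((1-\zeta)u)|\le R^{1/2}\|\Psi\|_{\{r\ge R\}}\,Z .
$$
Cover $\{r\ge R\}$ by cubes as in Section 3.2. In the original variables, Lemma 3.3 with $k=1$ and $m=0$ states that
$$
\delta\|\Psi\|^2_{F\cap Q_5}\le C\big(a_{Q_8}(U)+\delta^{d+2}\big).
$$
As $r_\Sigma+R\le C\delta$ on these cubes, summation gives $R\|\Psi\|^2_{\{r\ge R\}}\le CI$. Hence $Z\le CLI^{1/2}$, which proves (3.12) for any fixed $0<\lambda<1/2-1/s$. ∎

## 4. Lower bounds via Fourier analysis

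We use the test domain of [22], with $\Omega_1=(-1,0)\times(0,1)$ and $\Omega_2=(0,1)^2$. Let $\kappa_i=1$, $c_i=0$, $h=0$ and $R=R_c\in(0,1]$. The source is $\varphi(y)=\sum_m\varphi_m\sin m\pi y$ in $\Omega_1$ and zero in $\Omega_2$. This composite is a laminate, so Theorem 3.7 applies with $L=1$ whenever (A) holds.

We now allow any measurable $p$ with $0<\inf p\le\sup p<2/R$. For constants, this is the convergence range found by Fourier analysis in [22].

The function $T_1(-x,y)+T_2(x,y)$ has source $\varphi$ and zero flux on $\Gamma$. Separation of variables shows that $W$ has the sine coefficients
$$
W_m=\frac{1-1/\cosh m\pi}{2m^2\pi^2}\,\varphi_m .\tag{4.1}
$$
The errors satisfy $\phi_i^n=Sw_i^n$, where $S$ multiplies the $m$th sine coefficient by
$$
s_m=\Big(\frac{\tanh m\pi}{m\pi}+\frac R2\Big)^{-1}\asymp\min\{m,1/R\}.
$$
The operator $B=S^{-1}q$ is bounded, positive and self-adjoint for the inner product $(u,v)_S=\int_0^1(Su)v$. By (2.9),
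$$
w_i^{n+1}=\rho\,w_j^n,\qquad\rho=(B+1)^{-1}(B-1).
$$
Since $T_2^0=0$, we have $w_2^0=-W$. One of $w_1^n,w_2^n$ therefore equals $-\rho^nW$, and
$$
\mathrm{err}_n\ge(D^n)^{1/2}\ge\|\rho^nW\|_S .\tag{4.2}
$$

**Theorem 4.1 (Constant parameters).** *In this example, let $\varphi=1$. For every constant $p\in(0,2/R)$,*
$$
\mathrm{err}_n\ge cn^{-5}\qquad\text{for }1\le n\le cR^{-1/2}.
$$

*Proof.* The operator $\rho$ is diagonal, with entries $\rho_m=(q-s_m)/(q+s_m)$. By (4.1) and (4.2), $\mathrm{err}_n\ge cm^{-5/2}|\rho_m|^n$ for odd $m\le1/R$.

For a large constant $b$, choose an odd $M\in[bn^2,bn^2+2]$. The restriction on $n$ ensures that $M\le1/R$. If $q\ge\sqrt M$, then $|\rho_1|\ge1-C/\sqrt M$. Otherwise $|\rho_M|\ge1-C/\sqrt M$. For large $b$ this lower bound is at least $1-1/(2n)$, whose $n$th power is at least $1/2$. Hence $\mathrm{err}_n\ge cM^{-5/2}$. ∎

For this piecewise constant source and small $\varepsilon$, every constant parameter thus needs at least $c\min\{\varepsilon^{-1/5},R_c^{-1/2}\}$ iterations, against $O(\log^{3/2}(1/\varepsilon))$ for the graded one. This includes the scaled Robin condition of [22], whose two parameters coincide for equal materials.

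For a variable coefficient, $\rho$ is no longer diagonal. The next lemma shows that no coefficient can treat a slow oscillation and a fast one efficiently at the same time.

**Lemma 4.2.** *There are constants $M_0\ge2$ and $\eta_0\in(0,1)$, independent of $p$ and $R$, with the following property. Let $M$ be an integer with $M_0\le M\le1/R$, and put*
$$
u_1=\sin\pi y,\qquad u_2=\sin\pi y\,\cos M\pi y .
$$
*If $0<\eta\le\eta_0$ and $\|\rho^nu_1\|_S,\|\rho^nu_2\|_S\le\eta^2$, then $n\ge c\sqrt M\log(1/\eta)$.*

*Proof.* We have $\|u_1\|_S\asymp1$ and $\|u_2\|_S\asymp\sqrt M$. In particular, $n\ge1$ if $\eta_0$ is small. Define $A>1$ by $\big(\frac{A-1}{A+1}\big)^n=\eta$, and let $\Pi$ be the spectral projection of $B$ for $[1/A,A]$. For positive $\mu$ outside this interval, $|(\mu-1)/(\mu+1)|^n\ge\eta$. Hence
$$
\|u_1-\Pi u_1\|_S\le\eta,\qquad\|u_2-\Pi u_2\|_S\le\eta .
$$

Put $v_1=\Pi u_1$ and $v_2=v_1\cos M\pi y$. Multiplication by $\cos M\pi y$ sends mode $m$ to the modes $m+M$ and $|m-M|$, whose weights are at most $CMs_m$. Its norm is therefore at most $C\sqrt M$, and $\|v_2-u_2\|_S\le C\sqrt M\,\eta$. For small $\eta_0$ we conclude that $\|\Pi v_2\|_S\ge c\sqrt M$.

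Since $|v_2|\le|v_1|$ pointwise,
$$
\frac{cM}A\le(Bv_2,v_2)_S=\int_0^1qv_2^2\le\int_0^1qv_1^2=(Bv_1,v_1)_S\le CA .
$$
Thus $A\ge c\sqrt M$, and $A\ge2$ if $M_0$ is large. Finally, $\log(1/\eta)=n\log\frac{A+1}{A-1}\le\frac{2n}{A-1}$. ∎

**Theorem 4.3 (Arbitrary Robin coefficients).** *In this example, let $p$ be any measurable function with $0<\inf p\le\sup p<2/R$. It may depend on $R$ and $\varepsilon$, but not on the source. For sufficiently small $\varepsilon$, the following hold.*

*(i) Suppose that $R\le1/\log(1/\varepsilon)$, and that $\mathrm{err}_n\le\varepsilon$ for every $\varphi$ with $|\varphi^{(j)}|\le j!$ for all $j\ge0$. Then $n\ge c\log^{3/2}(1/\varepsilon)$.*

*(ii) Fix an integer $\nu\ge0$. Suppose that $R\le\varepsilon^{1/(\nu+2)}$, and that $\mathrm{err}_n\le\varepsilon$ for every $\varphi$ with $|\varphi^{(j)}|\le1$ for $0\le j\le\nu$. Then $n\ge c\,\varepsilon^{-1/(2\nu+4)}$. Here $c$ and the threshold for $\varepsilon$ depend on $\nu$.*

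*Proof.* By (4.1), the sources that produce $W=u_1$ and $W=u_2$ are sine polynomials with
$$
|\varphi^{(j)}|\le CM^2\big((M+1)\pi\big)^j .
$$

(i) This bound is at most $j!\,e^{C_3M}$ for a constant $C_3\ge1$. By linearity and (4.2), $\|\rho^nu_1\|_S$ and $\|\rho^nu_2\|_S$ are at most $e^{C_3M}\varepsilon$. Apply Lemma 4.2 with $M=\lfloor\log(1/\varepsilon)/(2C_3)\rfloor$ and $\eta=\varepsilon^{1/4}$.

(ii) In the same way, both norms are at most $C_\nu M^{\nu+2}\varepsilon$. Apply Lemma 4.2 with $\eta=\eta_0$ and $M=\lfloor c_\nu\varepsilon^{-1/(\nu+2)}\rfloor$, where $c_\nu\le1$ is sufficiently small. ∎

The sources in (i) satisfy (A) with $\gamma=1$. For this class and $R_c\le1/\log(1/\varepsilon)$, Theorems 3.7 and 4.3 together show that the best iteration count over all admissible coefficients has exact order $\log^{3/2}(1/\varepsilon)$, and that (3.1) attains it.

## 5. Conclusion

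For polygonal and polyhedral composites with piecewise constant coefficients, analytic sources and zero initial Robin data, grading the Robin coefficient reduces the dependence of the iteration count on $R_c+h$ to a logarithmic one. For laminates it removes that dependence. The proof needs the contact resistance only in a thin neighborhood of the edges of the interface. This resistance may be physical, may come from the finite volume scheme, or may be added artificially.

The analysis does not cover curved interfaces or unstructured meshes, and its constants depend on the contrast and on the partition. We have shown that the exponent $3/2$ is optimal for a laminate. Whether the additional factor $L$ is necessary at cross points remains open.

## References

1. I. Babuška, The finite element method for elliptic equations with discontinuous coefficients, *Computing* 5 (1970).
2. I. Babuška and B. Q. Guo, Regularity of the solution of elliptic problems with piecewise analytic data, Part I, *SIAM J. Math. Anal.* 19 (1988).
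3. W. Chen, X. Xu and S. Zhang, On the optimal convergence rate of a Robin–Robin domain decomposition method, arXiv:1112.4327.
4. C. Chniti, F. Nataf and F. Nier, Improved interface conditions for 2D domain decomposition with corners: a theoretical determination, *Calcolo* 45 (2008); see also [15].
5. X. Claeys and E. Parolin, Robust treatment of cross-points in optimized Schwarz methods, arXiv:2003.06657.
6. M. J. Gander, Optimized Schwarz methods, *SIAM J. Numer. Anal.* 44 (2006).
7. M. J. Gander, Schwarz methods over the course of time, *Electron. Trans. Numer. Anal.* 31 (2008).
8. M. J. Gander and O. Dubois, Optimized Schwarz methods for a diffusion problem with discontinuous coefficient, *Numer. Algorithms* 69 (2015).
9. M. J. Gander and G. H. Golub, A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on $h$, *Proc. 14th International Conference on Domain Decomposition Methods*, 2003.
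10. M. J. Gander and F. Kwok, Best Robin parameters for optimized Schwarz methods at cross points, *SIAM J. Sci. Comput.* 34 (2012).
11. M. J. Gander and T. Vanzan, Heterogeneous optimized Schwarz methods for second order elliptic PDEs, *SIAM J. Sci. Comput.* 41 (2019).
12. S. Fukushima, Y.-G. Ji and H. Kang, The transmission problem with imperfect interfaces of small resistance, arXiv:2604.25232.
13. K. Gröger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations, *Math. Ann.* 283 (1989).
14. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
15. C. Chniti, F. Nataf and F. Nier, Improved interface conditions for 2D domain decomposition with corners: numerical applications, *J. Sci. Comput.* 38 (2009).
16. P.-L. Lions, On the Schwarz alternating method III: a variant for nonoverlapping subdomains, *Third International Symposium on Domain Decomposition Methods*, SIAM, 1990.
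17. C. B. Morrey and L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, *Comm. Pure Appl. Math.* 10 (1957).
18. C. Pechstein, A unified theory of non-overlapping Robin–Schwarz methods: continuous and discrete, including cross points, arXiv:2204.03436.
19. L. Qin and X. Xu, On a parallel Robin-type nonoverlapping domain decomposition method, *SIAM J. Numer. Anal.* 44 (2006).
20. R. M. Strain and Y. Guo, Exponential decay for soft potentials near Maxwellian, *Arch. Ration. Mech. Anal.* 187 (2008).
21. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
22. H. Zhang, H. Zhang, Y. Wang and Y. Xu, Heterogeneous optimized Schwarz methods for heat conduction in composites with thermal contact resistance, arXiv:2508.06408.
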